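# Counting levels outside the semicircle for random band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the mean number of levels of a Gaussian band matrix that lie outside the semicircle. The variance profile is assumed to be homogeneous, with a large number $b$ of effective neighbours and no variance above a fixed multiple of $1/b$. No dimension or smoothness is assumed. The answer is expressed through the return probabilities of the associated random walk. It follows that no such profile brings the fraction of these levels below order $b^{-3/2}$ for real symmetric matrices, or below order $b^{-3}$ for Hermitian matrices. Lattices of dimension $d\ge3$ and $d\ge5$ respectively attain these bounds. The proof combines estimates of skeleton diagrams with an exact sum rule for the Green function.

## 1. Introduction

The level density of a random band matrix approaches Wigner's semicircle as the band widens, but at finite width some levels remain outside it. Silvestrov [1] estimated their number by summing ribbon diagrams. For one-dimensional matrices of size $N$ and width $b$ he found $\Delta N\sim Nb^{-6/5}$. On a $d$-dimensional lattice the same power counting gives $Nb^{-6/(6-d)}$. He observed that tadpole diagrams spoil this counting from $d=2$ on for real matrices, and from $d=4$ on for Hermitian ones. Here we ask how small $\Delta N$ can be made by changing the profile.

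Let $H$ be a centred Gaussian $N\times N$ matrix with
$$
\mathbb E\,H_{ij}H_{kl}=F_{ij}\,(\delta_{il}\delta_{jk}+\Theta\,\delta_{ik}\delta_{jl}). \tag{1}
$$
It is real symmetric for $\Theta=1$ and Hermitian for $\Theta=0$. The matrix $F$ is symmetric, with nonnegative entries and unit row sums, so the semicircle occupies $[-2,2]$. We assume that $F$ is *homogeneous*, meaning invariant under a transitive group of permutations of the indices. This includes every periodic profile $F(i-j)$ in any dimension. Put
$$
p_k=(F^k)_{ii},\qquad b=\frac1{p_2},\qquad \tau(L)=\sum_{k=1}^{L}p_{2k},\qquad B(L)=\sum_{k=1}^{L}k\,p_{2k}.
$$
Our other assumption on the profile is
$$
\max_{i,j}F_{ij}\le \kappa/b . \tag{2}
$$
For equal variances on the edges of a vertex-transitive graph, $b$ is the degree and $\kappa=1$.

Define $n$ as the least positive integer with
$$
n^2\tau(n)\ge1\quad(\Theta=1),\qquad\qquad nB(n)\ge1\quad(\Theta=0). \tag{3}
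$$
Let $\mu$ be the averaged eigenvalue distribution, which is an even probability measure, and let $\Delta N=N\mu\{|x|>2\}$.

**Theorem.** *There are positive constants $c,C,b_0$, depending only on $\kappa$, such that for every homogeneous profile satisfying (2) with $b\ge b_0$,*
$$
\mu\{x>2+c\,n^{-2}\}\ge c\,n^{-3}, \tag{4}
$$
$$
\mu\{x\ge 2+t\,n^{-2}\}\le C\,n^{-3}e^{-c\sqrt t}\qquad(0\le t\le n^2). \tag{5}
$$
*Thus $\Delta N\asymp N/n^3$. In particular,*
$$
c\,b^{-3/2}\le\frac{\Delta N}{N}\le\frac Cb\quad(\Theta=1),\qquad\qquad c\,b^{-3}\le\frac{\Delta N}{N}\le\frac Cb\quad(\Theta=0). \tag{6}
$$

Section 5 shows that every order of magnitude allowed by (6) occurs.

The scaling predicted in [1] for $d=1$ was proved by Sodin [2] for a step profile with entries of constant modulus. Liu and Zou obtained edge limits on lattices with $d<4$ [3], and compared the edge statistics of different profiles through their Markov chains [4]. Fyodorov and Le Doussal [5] conjectured an exact form for the one-dimensional Hermitian limit. For general profiles, Brailovskaya and van Handel [6] bounded the norm by comparison with block-diagonal matrices. We know of no earlier lower bound on $\Delta N$ of the correct order that is uniform in the profile. The order of $\Delta N$ for Hermitian lattices with $d\ge4$ and arbitrary size also appears to be new.

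The skeleton expansion we use comes from [1, 2, 7], and the tadpole and dumb-bell diagrams come from [1]. Positivity of Chebyshev moments was used to force eigenvalues towards an edge by Serre [8]. Two further ingredients are needed. The first is a bound on diagrams by pairs of spanning trees, which involves no dimension. The second deals with a failure of the moment method. In the Hermitian case $n$ can be of order $b$, and moments of order a large multiple of $b$ are dominated by rare large entries. We then use a sum rule for the Green function.

Section 2 contains the estimates of diagrams. Section 3 proves (5), and (4) for real matrices. Section 4 proves (4) for Hermitian matrices. Section 5 treats lattices.

## 2. Diagrammatic technique

Constants $c,C$ depend only on $\kappa$ unless another dependence is indicated. We fix an index $o$. By homogeneity, the average of an invariantly defined quantity at $o$ equals its average over all sites.

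The sequence $p_{2k}$ is nonincreasing. For $k\ge1$, all entries of $F^{2k}$ and $F^{2k+1}$ are at most $p_{2k}$. For positive integers $K,L$, monotonicity gives
$$
\tau(KL)\le K\tau(L),\qquad B(KL)\le K^2B(L). \tag{7}
$$
Hence the left side of (3) lies in $[1,8]$. Since $p_{2k}\le p_2=1/b$,
$$
b^{1/3}\le n\le \sqrt{8b}\quad(\Theta=1),\qquad b^{1/3}\le n\le 8b\quad(\Theta=0).
$$
So (6) follows from (4) and (5), and we may assume that $n$ is large.

Let $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Call a Wick contraction *straight* or *twisted* according as it uses the first or second term of (1). The matrix $U_k(H)$ is obtained from a word of $k$ letters $H$ by deleting disjoint neighbouring pairs in all possible ways, with a factor $-1$ for each pair. A straight contraction of two neighbours gives the identity matrix. By inclusion–exclusion, Wick's theorem therefore holds for products of matrix elements of the $U_k(H)$, with straight contractions of neighbours inside each factor omitted. We also use Wick powers ${:}H^k{:}$, in which all internal contractions are omitted.

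A closed word is a polygon whose corners carry the indices. Contractions glue the sides into a ribbon graph whose faces are the polygons. This graph is orientable if $\Theta=0$. Its value is the product of the $F_{ij}$ along its edges, summed over the free indices. Thus **all diagrams are nonnegative**.

Call a corner a *base corner* if a factor begins or ends there. A vertex of degree one comes from a straight contraction of adjacent sides. It can therefore occur only at a base corner of a factor $U_k$.

For a symmetric matrix $D$ with nonnegative entries, write
$$
|D|_1=\max_i\sum_jD_{ij},\qquad |D|_2^2=\max_i\sum_jD_{ij}^2,\qquad |D|_\infty=\max_{i,j}D_{ij}.
$$

**Lemma 1.** *Put such a matrix $D_e$ on each edge of a connected multigraph. Sum their product over the indices of all vertices but one. For any spanning trees $T_1,T_2$, the result is at most*
$$
\prod_{e\in T_1\cap T_2}|D_e|_1\prod_{e\in T_1\triangle T_2}|D_e|_2\prod_{e\notin T_1\cup T_2}|D_e|_\infty .
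$$

*Proof.* Bound the edges outside both trees by their maxima. The remaining product is $f_1f_2$, where
$$
f_1=\prod_{T_1\cap T_2}D_e^{1/2}\prod_{T_1\setminus T_2}D_e
$$
and $f_2$ is defined symmetrically. Apply Cauchy–Schwarz. Each sum of $f_i^2$ is a sum over a tree and is bounded by removing leaves. ∎

Let $\ell$ denote the cycle rank of a connected multigraph. For a vertex set $X$ inducing a connected subgraph, let $\ell_X$ be its cycle rank and $\partial X$ the number of edges leaving it. Put $\operatorname{def}X=3-\partial X-\ell_X$.

**Lemma 2.** *We have*
$$
\min_{T_1,T_2}|T_1\cap T_2|=\max_{\mathcal P}\Big(\ell-3+\sum_{X\in\mathcal P}\operatorname{def}X\Big), \tag{8}
$$
*where $\mathcal P$ runs over partitions into connected sets. The partition with one part gives zero.*

*If $X$ is a proper subset whose vertices all have degree at least two, then $\operatorname{def}X\le1$. Moreover $\operatorname{def}X\le0$ unless $X$ contains a vertex of degree two or is a single vertex of degree three with a loop.*

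*Proof.* The matroid union theorem [9] states that the largest union of two forests has $\min_Y(|E\setminus Y|+2\operatorname{rank}Y)$ edges, the minimum being over subsets $Y$ of the edge set $E$. Extend the forests to spanning trees and take the components of $Y$ as parts. The left side of (8) becomes $\max_{\mathcal P}(2|\mathcal P|-2-e_{\mathcal P})$, where $e_{\mathcal P}$ counts edges between parts. Now use
$$
2e_{\mathcal P}=\sum_X\partial X,\qquad \ell=\sum_X\ell_X+e_{\mathcal P}-|\mathcal P|+1 .
$$

For the last assertion, $\partial X\ge1$ and $\partial X+2\ell_X=2+\sum_{v\in X}(\deg v-2)$. So $\operatorname{def}X>0$ requires $(\partial X,\ell_X)=(2,0)$ or $(1,1)$. In the first case all degrees are two. In the second, one degree is three and any others are two. ∎

We now list the sums that will be needed. Put
$$
Z_q(M)=\sum_{0\le k_1,\dots,k_q\le M}\mathbb E\prod_{a=1}^q(k_a+1)\,U_{k_a}(H)_{oo},\qquad Z=Z_1 .
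$$
For an integer $h\ge1$, define a matrix $\Gamma$ and two real centred random vectors by
$$
\Gamma=\sum_{k=1}^hF^{2k},\qquad \omega_i=\sum_{k=1}^{4h}({:}H^k{:})_{ii},\qquad \eta=F\Gamma\omega . \tag{9}
$$

**Lemma 3.** *There is a constant $C_1$ such that the following hold for every integer $M\ge1$.*

*(a) If $\Theta=1$, then*
$$Z(M)\le1+\sum_{\ell\ge1}\big(C_1M^2\tau(M)/\ell\big)^\ell .$$

*(b) If $\Theta=0$ and $q\le4$, then*
$$Z_q(M)\le1+\sum_{\ell\ge1}\big(C_1M\,B(\lceil M/\ell\rceil)\big)^\ell .$$

*Suppose further that $\Theta=0$ and that $MB(M)$ is below a sufficiently small constant. Write $U_k=U_k(H)$.*

*(c) Let $A$ be the diagonal matrix with $A_{jj}=F_{oj}$, or the one with $A_{jj}=(F^2)_{oj}$. For $1\le t\le4$,*
$$
\sum_{k_0,\dots,k_t\le M}(1+k_0+\dots+k_t)\,\mathbb E\,(U_{k_0}AU_{k_1}\cdots AU_{k_t})_{oo}\le CM^{-t}.
$$

*(d) For $h\le M$,*
$$
\sum_{k,k'\le M}\sum_j\mathbb E\,(U_k)_{oj}(U_{k'})_{jo}\,\eta_o\eta_j\le Ch\,M^{-2}.
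$$

*Proof.* The weights $k_a+1$ and $1+k_0+\dots+k_t$ count the choices of one index position in a word. Call the chosen corner *marked*.

Draw the factors $A$ and $F\Gamma$ as extra edges, called *lines*. In (c), $t$ lines join $o$ to the corners between consecutive factors. In (d) there are three polygons. Two lines join the corners $o,j$ of the first polygon to the base corners $a,a'$ of the Wick powers.

Erase every vertex of degree two in the ribbon graph that has neither a base corner nor a marked corner. The result is the *skeleton*. An edge that replaces a chain of length $k$ carries $F^k$. The skeleton and these lengths determine the diagram. Add the lines and identify the corners that carry the fixed index $o$. This gives a connected graph $\mathcal G$, of cycle rank $\ell$ say. The case $\ell=0$ occurs only for the empty diagram in (a) and (b), which contributes $1$.

*Counting skeletons.* All but a bounded number of vertices have degree at least three, so there are at most $3\ell+C$ edges. Choose a spanning tree in each component of the skeleton and walk around it. Record the first and second visits to tree edges, and the halves of the other edges. This gives words of total length $O(\ell)$ in three letters. There are at most $(4\ell)^\ell$ ways to pair and twist the other half-edges. The base and marked corners can be placed in polynomially many ways. Hence there are at most $(C\ell)^\ell$ skeletons for each $\ell\ge1$.

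*Summing over lengths.* The total length, including lines, is at most $CM$. So $\ell\le CM$, and $L=\lceil M/\ell\rceil$ satisfies $1\le L\le CM/\ell$. At the cost of a factor $C^\ell$, we may weight each edge of length $k$ by $e^{-k/L}$ and sum the lengths independently. Every edge then carries a matrix bounded entrywise by $D=\sum_{k\ge1}e^{-k/L}F^k$. By (2) and (7),
$$
|D|_1\le L,\qquad |D|_\infty\le C\tau(L)\le CB(L),\qquad |D|_2^2=\sum_{k\ge2}(k-1)e^{-k/L}p_k\le CB(L).
$$
Lines have the better bounds $|D_e|_1\le1$ in (c) and $|D_e|_1\le h$ in (d). Exactly $\ell$ edges lie outside $T_2$, and $|T_1\triangle T_2|=2|T_1\setminus T_2|$. So Lemma 1 bounds the contribution of one skeleton by
$$
(CB(L))^\ell\prod_{e\in T_1\cap T_2}|D_e|_1 . \tag{10}
$$

(a) The vertex $o$ has degree at least one, a marked vertex other than $o$ has degree at least two, and all others have degree at least three. So there are at most $3\ell$ edges. Lemma 1 with $T_1=T_2$ gives $(C\tau(L))^\ell L^{2\ell}$. Multiply by the number of skeletons.

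In the remaining cases the ribbon graph is orientable. A ribbon loop at a vertex of ribbon degree three then bounds a whole face, and a loop at a vertex of ribbon degree two bounds two faces. Every face has a base corner.

(b) In a partition, let $X_0$ be the part containing $o$. The other parts have no base corners. Their vertices therefore have degree at least two, and none is a vertex of degree three with a loop. By Lemma 2, their total deficiency is at most the number of marks outside $X_0$.

A face marked outside $X_0$ crosses the boundary of $X_0$ at least twice, while each edge is traversed twice in all. So there are at most $\partial X_0$ such marks. Thus $\sum_X\operatorname{def}X\le3$, and (8) gives trees with at most $\ell$ common edges. Apply (10).

(c) Contract a spanning tree of the graph formed by the lines. Its edges will be added to both trees, at no cost in (10). We need only consider partitions in which $X_0$ contains all the lines. As before, the other parts have total deficiency at most one.

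Suppose $X_0$ is proper and falls into $s$ pieces when the lines are removed. Then $\ell_{X_0}\ge t-s+1$. Also $\partial X_0\ge s$, because the ribbon graph is connected. So the expression in (8) is at most $\ell-t$. This bound holds for the trivial partition too, since $\ell\ge t$. The sum in (c) is therefore at most $M^{-t}\sum_\ell\ell^t(CMB(M))^\ell$.

(d) The vertices $a,a'$ have ribbon degree at least two, hence degree at least three in $\mathcal G$. All degrees in $\mathcal G$ are at least two, and only $o,j$ can have degree two. In particular $\ell\ge2$.

No vertex of degree three has a loop. Indeed, every base corner carries a line, which excludes ribbon loops by the remark above. A line that is a loop sits at $a$ or $a'$, whose degree is then at least four.

If at most one vertex has degree two, Lemma 2 gives trees with at most $\ell-2$ common edges. Otherwise $o$ and $j$ are distinct leaves of the ribbon graph, and we contract the line $oa$. Only $j$ then has degree two.

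The contraction could create a loop at a vertex of degree three only if $a$ had ribbon degree two and were joined to the leaf $o$. Both corners at $a$ would then belong to the first polygon, which is impossible. So the contracted graph has two trees with at most $\ell-2$ common edges. Add the line to both.

In either case (10) is at most $(CB(M))^\ell hL^{\ell-2}$. The total is at most $hM^{-2}\sum_\ell\ell^2(CMB(M))^\ell$. ∎

## 3. The edge of spectrum

### 3.1 Test polynomials and the upper bound

For even $m\ge16$, put
$$
P_m=\sum_{k<m}\chi_kU_k,\qquad \chi_k=\Big(1-\frac{k+1}m\Big)^2 .
$$
The relation $xU_k=U_{k+1}+U_{k-1}$ gives
$$
(2-x)P_m(x)=1-\Phi_m(x),\qquad \Phi_m(2\cos\theta)=\frac{\sin^2(m\theta/2)}{m^2\sin^2(\theta/2)} .
$$
The polynomial $\Phi_m$ is $x+2$ times a square, so it is nonpositive for $x\le-2$. For $x\ge2$ the $U_k$ are positive and nondecreasing. Hence
$$
P_m(x)\ge\frac{c}{m^{-2}+|2-x|}\ \ \text{on }\mathbb R,\qquad
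P_m(x)\le\frac{C}{m^{-2}+|2-x|}\ \ \text{on }[-2,\,2+m^{-2}]. \tag{11}
$$
Also $P_m(-x)\le P_m(x)$ for $x\ge2$. The terms with $m/4\le k+1\le m/2$ give
$$
P_m(2+y)\ge c\,m^2e^{cm\sqrt y}\qquad(0\le y\le1). \tag{12}
$$

Using $U_iU_j=U_{|i-j|}+U_{|i-j|+2}+\dots+U_{i+j}$, we find
$$
P_m^2=\sum_{k<2m}d_kU_k,\qquad 0\le d_k\le(k+1)m,
$$
with $d_k\ge c(k+1)m$ for $k\le m/8$. Since diagrams are nonnegative,
$$
c\,m\,Z(m/8)\le\int P_m^2\,d\mu\le m\,Z(2m). \tag{13}
$$
Comparing coefficients also gives $P_m^2\le8m^2P_{4m}$ on $x\ge2$.

From now on $m$ is the largest even integer not exceeding $c_0n$. Choose $c_0$ so small that $2m\le n$ and $Z(2m)\le2$. For $\Theta=0$ require also that $Z_4(2m)\le2$ and that Lemma 3(c),(d) apply for $M\le2m$. This is possible by Lemma 3, because the left side of (3) is at most $8$.

Then $\int P_m^2\,d\mu\le2m$. Markov's inequality and (12) prove (5).

### 3.2 Tadpoles

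The orientable tadpole is a theta graph with its root on one edge. With $\Gamma$ as in (9), its weight is
$$
\vartheta(h)=\sum_j\Gamma_{oj}^2\,(\Gamma^2)_{oj}.
$$

**Lemma 4.** $\ \vartheta(h)+p_2^2\ge cB(h)^2$.

*Proof.* Write $F^2=\sum_ss\,\Pi_s$, where $0\le s\le1$ and the $\Pi_s$ are the spectral projections. Each $\Pi_s$ has a constant diagonal $\pi_s$, and its entries are at most $\pi_s$. With $g(s)=\sum_{k=1}^hs^k$ and $\circ$ the entrywise product,
$$
\vartheta(h)=\sum_{s,s'}g(s)^2g(s')\,N^{-1}\operatorname{tr}\big[g(F^2)(\Pi_s\circ\Pi_{s'})\big].
$$
The matrix $(\Pi_s\circ\Pi_{s'})/(N\pi_s\pi_{s'})$ is positive semidefinite with trace one. In particular all terms are nonnegative. Since $uv\ge u+v-1$ for $u,v\le1$, its trace against $F^2$ is at least $s+s'-1$.

On $[1/2,1]$ we have $g(s)\asymp\min(h,(1-s)^{-1})$. For $s\ge s'\ge3/4$, Jensen's inequality therefore shows that its trace against $g(F^2)$ is at least $g(2s'-1)\ge cg(s')$. Thus
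$$
\vartheta(h)\ge c\Big(\sum_{s\ge3/4}\pi_sg(s)^2\Big)^2 .
$$
Finally $B(h)=\sum_s\pi_s\sum_{k\le h}ks^k$. The inner sum is at most $Cg(s)^2$ for $s\ge3/4$, and at most $16s$ otherwise. Since $\sum_s\pi_ss=p_2$, the lemma follows. ∎

**Lemma 5.** *For $M\ge64n$ we have $Z(M)\ge c(M/n)^4$.*

*Proof.* Call a diagram of $\mathbb E\,U_k(H)_{oo}$, $k\ge1$, *irreducible* if its first and last letters are not joined by a straight contraction. The irreducible diagrams with $k\le16n$ have total value at least $cn^{-2}$:

- For $\Theta=1$, the Möbius bands of even length up to $2n$ give $\tau(n)\ge n^{-2}$.
- For $\Theta=0$, glue a hexagon into a torus, obtaining the theta graph. Placing the root inside an edge and choosing four even lengths up to $2n$ gives $\vartheta(n)$. The hexagon itself gives $\sum_jF_{oj}^3\ge p_2^2$. By Lemma 4 the total is at least $cB(n)^2\ge cn^{-2}$.

Take two such diagrams. Surround them by $a_1$ and $a_2$ nested straight contractions respectively, concatenate the two words, and surround the result by $a_0$ more. This is a dumb-bell diagram. No straight contraction of neighbours is created, and its value is the product of the two original values. Irreducibility allows all the data to be recovered from it.

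Let $a_0,a_1,a_2$ range over $[M/24,M/12]$. There are at least $cM^3$ choices, and the word length $k$ lies in $[M/4,M]$. The weight $k+1$ in $Z$ supplies another factor $cM$. ∎

**Lemma 6.** *There is an integer $K=K(\kappa)$ such that*
$$
\mu\{x>2+(Kn)^{-2}\}\ge \frac{c\,n^{-3}}{Z(8Kn)} .
$$

*Proof.* Let $M=Kn$, with $K\ge512$ even. By (13) and Lemma 5,
$$
\int P_M^2\,d\mu\ge cKM^4n^{-3}.
$$
On $[-2,2]$, (11) gives $P_M\le C(M/m)^2P_m$. For $2\le|x|\le2+M^{-2}$ we have $P_M\le CM^2$, and this set has measure at most $Cn^{-3}$ by (5). So the region $|x|\le2+M^{-2}$ contributes at most $CM^4n^{-3}$, with $C$ independent of $K$.

Fix $K$ large. Since $\mu$ is even, the half-line $I=(2+M^{-2},\infty)$ then contributes at least $M^4n^{-3}$. On this half-line $P_M^2\le8M^2P_{4M}$. Cauchy–Schwarz and (13) give
$$
M^4n^{-3}\le 8M^2\,\mu(I)^{1/2}\,\big(4M\,Z(8M)\big)^{1/2}.\qquad ∎
$$

For $\Theta=1$, Lemma 3(a) and (7) give $Z(8Kn)\le C$. This completes the proof for real matrices.

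## 4. The edge of spectrum for Hermitian matrices

Let $\Theta=0$. Put $\delta_1=1/(16C_1K)$ and $h=\lfloor\delta n\rfloor$, where the small constant $\delta$ will be chosen at the end.

Suppose first that $B(h)\le\delta_1/n$. In Lemma 3(b) with $M=8Kn$, each term with $\ell\ge M/h$ is at most $2^{-\ell}$. The other terms have $\ell\le16K/\delta$ and are bounded by (7). So $Z(8Kn)\le C_\delta$, and Lemma 6 proves (4).

For the rest of this section we assume
$$
B(h)>\delta_1/n . \tag{14}
$$
Only polynomials of degree at most $2m$ will now be averaged.

### 4.1 A sum rule

Let $G=(z-H)^{-1}$ and define
$$
\gamma_i=G_{ii}-1,\qquad \sigma=(F\gamma)_o,\qquad A=\operatorname{diag}(F_{oj})_j .
$$
Gaussian integration by parts reads $\mathbb E\,H_{oj}f=F_{oj}\,\mathbb E\,\partial f/\partial H_{jo}$. Apply it to $f=G_{jo}(1+\sigma)$ and sum over $j$. Since $\partial G_{kl}/\partial H_{jo}=G_{kj}G_{ol}$, we obtain
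$$
\mathbb E\,(zG_{oo}-1)(1+\sigma)=\mathbb E\,G_{oo}(1+\sigma)^2+\mathbb E\,(GAGAG)_{oo}.
$$
Using $\mathbb E\sigma=\mathbb E\gamma_o$, this becomes
$$
(z-2)\,\mathbb E\,(1+\gamma_o)(1+\sigma)=\mathbb E\,\sigma^2+\mathbb E\,\gamma_o\sigma^2+\mathbb E\,(GAGAG)_{oo}. \tag{15}
$$
We shall take $z$ close to $2$, making the left side small. If there were too few levels outside the semicircle, $\sigma$ would be almost real, and its fluctuations would make the right side too large.

Take
$$
z=2+(2\alpha+i\alpha^3)\,m^{-2},\qquad 0<\alpha<1 .
$$
Write $P=P_m$ and
$$
r(x)=\frac1{z-x}-P(x),\qquad R(x)=\frac{P(x)^2+P(-x)^2}{m^2}.
$$
By (11), $|r|\le C_\alpha P$ on the whole real line. On $[-2,2]$ we have $0\le\Phi_m\le Cm^{-2}P$ and
$$
r=\frac{\Phi_m-(z-2)P}{z-x},
$$
so $|r|\le C_\alpha m^{-2}P^2$ there. For $|x|\ge2$ use $P(x)\le P(|x|)$ and $P(|x|)\ge cm^2$. Together with (5) and (13), these bounds give
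$$
|r|\le C_\alpha R\ \ \text{on }\mathbb R,\qquad\qquad \int|r/P|^2\,d\mu\le C_\alpha m^{-3}. \tag{16}
$$

Write $\|\cdot\|_p$ for $L^p$ norms of random variables. The coefficients of $R$ in the basis $U_k$ lie in $[0,2(k+1)/m]$. Since $Z_4(2m)\le2$,
$$
\|R(H)_{ii}\|_4\le C/m,\qquad \|r(H)_{ij}\|_4\le C_\alpha/m . \tag{17}
$$
The second bound uses $|r(H)_{ij}|^2\le C_\alpha R(H)_{ii}R(H)_{jj}$. Below, $P,R,r$ inside matrix expressions are evaluated at $H$.

**The cubic term.** Write $\gamma=w+\rho$, with $w_i=P_{ii}-\chi_0$. Then $\|\rho_i\|_4\le C_\alpha/m$. In the expansion of $\mathbb E\,w_o^4$, separate the terms in which all four degrees are at most $\sqrt m$. By Lemma 3(b),
$$
\mathbb E\,w_o^4\le\big(Z_4(\sqrt m)-1\big)+\frac{Z_4(m)}{\sqrt m}\le Cm^{-1/2}.
$$
Thus $\|\gamma_o\|_4$ and $\|\sigma\|_4$ are at most $C_\alpha m^{-1/8}$. For large $b$, the left side of (15) is therefore at most $12\alpha m^{-2}$ in absolute value.

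We have the identity
$$
\gamma_o\sigma^2=w_o(Fw)_o^2+\rho_o\sigma^2+w_o(F\rho)_o\big(2\sigma-(F\rho)_o\big).
$$
The first term has nonnegative expectation, being a sum of diagrams. Hölder's inequality for the other two gives
$$
\operatorname{Re}\mathbb E\,\gamma_o\sigma^2\ge-C_\alpha m^{-9/8}\big(\|\sigma\|_2+m^{-1}\big)\ge-\tfrac12\|\sigma\|_2^2-C_\alpha m^{-17/8}. \tag{18}
$$

**The three Green functions.** Substitute $G=P+r$ in
$$
(GAGAG)_{oo}=\sum_{j,k}F_{oj}F_{ok}\,G_{oj}G_{jk}G_{ko}.
$$

- The term without $r$ is a sum of diagrams. It is at least $\chi_0\chi_1^2\,\mathbb E(HA^2H)_{oo}\ge c\sum_jF_{oj}^3\ge cp_2^2$ in expectation.
- A term with one $r$ has the form $y_t^*\,r\,y_{2-t}$, where $y_t=(AP)^te_o$, $e_o$ is the coordinate vector, and $t\in\{0,1,2\}$. Lemma 3(c), or (17) when $t=0$, gives $\mathbb E\,y_t^*Ry_t\le Cm^{-1-2t}$. By (16) and Cauchy–Schwarz, the term has expectation $O_\alpha(m^{-3})$.
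- A term with two factors $r$ has expectation $O_\alpha(m^{-5/2})$. Here use (17), together with the bounds $\sum_j(F^a)_{oj}\,\mathbb E|P_{oj}|^2\le C/m$ for $a=1,2$, which follow from Lemma 3(c). When $P$ is the middle factor, averaging over $o$ produces $F^2$.
- The term with three factors $r$ has expectation $O_\alpha(m^{-3})$ by (17).

Consequently,
$$
\operatorname{Re}\mathbb E\,(GAGAG)_{oo}\ge cp_2^2-C_\alpha m^{-5/2}. \tag{19}
$$

Now $\operatorname{Re}\mathbb E\sigma^2=\|\sigma\|_2^2-2\|\operatorname{Im}\sigma\|_2^2$, and $\|\operatorname{Im}\sigma\|_2\le\|\operatorname{Im}G_{oo}\|_2$. Substituting (18) and (19) in (15) gives
$$
\tfrac12\|\sigma\|_2^2+cp_2^2\le2\|\operatorname{Im}G_{oo}\|_2^2+12\alpha m^{-2}+C_\alpha m^{-17/8}. \tag{20}
$$

### 4.2 Fluctuations of the Green function

We bound $\|\sigma\|_2$ from below by correlating $\sigma$ with the polynomial $(\Gamma\omega)_o$ from (9). Take $\delta$ so small that $16h\le m$, and put
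$$
J=\mathbb E\,(\Gamma\omega)_o^2=\sum_j(\Gamma^2)_{oj}\,\mathbb E\,\omega_o\omega_j .
$$
Gluing the two polygons into a sphere, with their base corners separated by two paths of even lengths, gives $\mathbb E\,\omega_o\omega_j\ge\Gamma_{oj}^2$. Hence $J\ge\vartheta(h)$.

By homogeneity and $\mathbb E\eta_o=0$,
$$
\mathbb E\,\sigma\,(\Gamma\omega)_o=\mathbb E\,P_{oo}\eta_o+\mathbb E\,r_{oo}\eta_o . \tag{21}
$$
In the first term, keep the following diagrams from $U_{2a+k}$, for odd $a\le2h-1$ and $1\le k\le4h$. The first $a$ letters are contracted with the last $a$ in nested order, and the middle $k$ letters are all contracted with $\eta_o$. Without the coefficients $\chi$, these distinct diagrams sum to
$$
\mathbb E\,\Big(\sum_aF^a\omega\Big)_o(F\Gamma\omega)_o=J .
$$
All their coefficients are at least $1/4$. So $\mathbb E\,P_{oo}\eta_o\ge J/4$.

For the second term we use a Hilbert–Schmidt estimate of the kind familiar from proofs of eigenstate thermalization [10]. Let $\hat\eta=\operatorname{diag}(\eta)$. Since $P$ is positive, (16) and Lemma 3(d) give
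$$
\begin{aligned}
|\mathbb E\,r_{oo}\eta_o|
&=\big|\mathbb E\,N^{-1}\operatorname{tr}\big[(r/P)\,P^{1/2}\hat\eta P^{1/2}\big]\big|\\
&\le\Big(\int|r/P|^2d\mu\Big)^{1/2}\Big(\mathbb E\sum_jP_{oj}P_{jo}\eta_o\eta_j\Big)^{1/2}
\le C_\alpha\sqrt{h/m}\;m^{-2}.
\end{aligned}
$$
The left side of (21) has modulus at most $\|\sigma\|_2\sqrt J\le2\|\sigma\|_2^2+J/8$. Therefore
$$
\|\sigma\|_2^2\ge\frac{\vartheta(h)}{16}-C_\alpha\sqrt\delta\;m^{-2}. \tag{22}
$$

It remains to relate $\operatorname{Im}G_{oo}$ to the levels outside the semicircle. Let $\nu$ be the $oo$ entry of the spectral projection of $H$ onto $(2+\alpha m^{-2},\infty)$, and put
$$
\lambda=m^3\,\mathbb E\nu=m^3\mu\{x>2+\alpha m^{-2}\}.
$$
For $x\le2+\alpha m^{-2}$ we have $|z-x|\ge\frac\alpha2(m^{-2}+|2-x|)$. By (11), $\operatorname{Im}z/|z-x|^2\le C\alpha R(x)$ for these $x$. Thus
$$
|\operatorname{Im}G_{oo}|\le C\alpha R_{oo}+\alpha^{-3}m^2\nu .
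$$
Also $\nu\le Cm^{-2}R_{oo}$, so (17) gives
$$
\mathbb E\nu^2\le(\mathbb E\nu\;\mathbb E\nu^3)^{1/2}\le C\sqrt\lambda\;m^{-6}.
$$
It follows that
$$
\|\operatorname{Im}G_{oo}\|_2^2\le C\big(\alpha^2+\alpha^{-6}\sqrt\lambda\big)m^{-2}. \tag{23}
$$

Combining (20), (22), (23) and Lemma 4, we obtain
$$
c\,m^2B(h)^2\le C\alpha+C\alpha^{-6}\sqrt\lambda+C_\alpha\big(\sqrt\delta+m^{-1/8}\big).
$$
By (14), the left side exceeds a positive constant that depends only on $\kappa$. Choose $\alpha$ small, then $\delta$ small, and finally $b_0$ large. The result is $\lambda\ge c$. This proves (4) and completes the proof of the theorem. ∎

## 5. Lattice examples

Take the Gaussian profile of [1] on the torus $(\mathbb Z/\Lambda\mathbb Z)^d$, with $N=\Lambda^d$ and $1\ll W\le\Lambda$:
$$
F_{ij}\ \propto\sum_{y\in\mathbb Z^d,\ y\equiv i-j}e^{-|y|^2/2W^2}.
$$
Constants in this section may depend on $d$. By Poisson summation, the eigenvalue of $F$ at momentum $q\in(-\pi,\pi]^d$ lies between $e^{-CW^2|q|^2}$ and $e^{-cW^2|q|^2}$. Summing over momenta gives
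$$
p_k\asymp W^{-d}k^{-d/2}+N^{-1}.
$$
In particular $b\asymp W^d$. Condition (2) holds because $\max F_{ij}=p_1\asymp p_2$. Solving (3), we find for every such torus
$$
\Delta N\asymp1+Nf_d(b),
$$
where $f_d$ is given by the table.

| $d$ | real symmetric | Hermitian |
|---|---|---|
| $1$ | $b^{-6/5}$ | $b^{-6/5}$ |
| $2$ | $(\log b/b)^{3/2}$ | $b^{-3/2}$ |
| $3$ | $b^{-3/2}$ | $b^{-2}$ |
| $4$ | $b^{-3/2}$ | $(\log b/b)^{3}$ |
| $\ge5$ | $b^{-3/2}$ | $b^{-3}$ |

The critical dimensions two and four are those predicted in [1]. For $d=5$, increasing $N$ from order $b$ makes $\Delta N/N$ run through every order of magnitude in (6). None of the four bounds in (6) can therefore be improved, apart from its constant.

## 6. Conclusions

For the profiles considered here, the return probabilities fix the number of levels outside the semicircle up to a constant factor. The relevant quantity is the expected number of returns for real matrices, and the time-weighted number of returns for Hermitian matrices. Passing from one dimension to more general homogeneous geometries can improve the exponent $6/5$ of [1] to $3/2$ and $3$ respectively, and no further.

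The law of the entries matters at this accuracy. For entries $\pm b^{-1/2}$ on $b$-regular graphs of growing girth, the limiting spectrum is the Kesten–McKay law [11]. It is supported in $|x|\le2\sqrt{1-1/b}$, so the lower bound in (6) fails for such entries.

We have not determined sharp constants or the shape of the density near the edge. Homogeneity and condition (2) are both used in the proof. Whether the lower bounds in (6) hold for inhomogeneous profiles is left open.
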